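# How Many Heads Must a Neuron Read? A Square-Root Law for Shallow Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Arda, Cayci and Eryilmaz (2026) prove length-independent training guarantees for a shallow Transformer in which each neuron reads one attention head. In the standard architecture each neuron reads every head. We study the models in between: the number of heads is unlimited, but a neuron reads at most $r$ of them. We show that this model approximates a continuous token average $\frac1T\sum_t\phi(X_t)$ arbitrarily well, uniformly in the length $T$, *if and only if* $\phi$ is a polynomial of degree at most $r(r+2)$. Thus the $N$th moment needs exactly $\lfloor\sqrt N\rfloor$ heads per neuron. Counting over $N$ equally spaced tokens needs exactly $\lceil\sqrt N\rceil-1$. We also determine the required number for every polynomial statistic of scalar tokens. The lower bounds hold for every width, all weights and every continuous activation. They come from pairs of random contexts on which any $r$ heads have the same joint law, which we construct by Schubert calculus.

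## 1 INTRODUCTION

A Transformer applies one set of parameters to inputs of every length, so guarantees that are uniform in the length are of particular value. Arda et al. (2026) give such a guarantee for projected gradient descent on the model

$$
f(X)=\frac1{\sqrt m}\sum_{i=1}^m c_i\,\sigma\big(U_i^\top a(X;W_i)\big),\qquad a(X;W)=X\,\mathrm{softmax}(X^\top Wq). \tag{1}
$$

Their Remark 2 identifies (1) as multi-head attention followed by a feed-forward layer with a block-diagonal weight matrix. They regard this constraint as a regularizer, and they leave open which targets the resulting kernel can approximate.

The constraint is the first member of a natural family. Say that a model has **fan-in** $r$ if each neuron reads at most $r$ heads. Model (1) has fan-in one, while unrestricted fan-in gives universal approximation across lengths (Furuya et al., 2026). We ask: *when heads and neurons are free, what fan-in does a given target require?*

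The question is nontrivial even for the fraction of positions that hold a given token. Our contributions are the following.

- **An exact threshold for averages.** The best error of fan-in $r$ on $\frac1T\sum_t\phi(X_t)$ is, up to a constant factor, the distance from $\phi$ to the polynomials of degree at most $r(r+2)$ (Theorem 1).
- **A criterion for all polynomial statistics.** For scalar tokens, a polynomial in the cumulants is approximable with fan-in $r$ exactly when the $(r+1)\times(r+1)$ minors of a Hankel matrix of derivatives annihilate it (Theorem 2).
- **Nearly total failure below the threshold.** For each $r$ there are counting tasks on which fan-in $r$ barely improves on a constant. There is also a target in dimension $d$ that fan-in $r+1$ approximates arbitrarily well, while fan-in $r$ explains only an $O(1/d)$ fraction of its variance (Theorem 3).

**Technical challenges and ideas.** (i) With unlimited heads there is no information bottleneck, because the heads together determine the token distribution. We therefore use two *random* token distributions that no $r$ heads can distinguish. (ii) We look for them among laws of sums of independent Bernoulli variables, on which heads are additive. The problem becomes one of finding a matrix of rational functions that has rank one and no residues. (iii) Schubert calculus supplies this matrix with $(r+1)^2$ Bernoulli variables, and this number matches the upper bound exactly.

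The proofs are in the appendix.

## 2 RELATED WORK

**Universality across lengths.** Furuya et al. (2025, 2026) prove universal approximation for arbitrarily long contexts. Their 2026 proof views heads as derivatives of a log-Laplace transform and applies the Stone–Weierstrass theorem, so the readout mixes an unbounded number of heads. We use the same description of heads, and show that unbounded mixing is necessary in our setting. Barboni et al. (2026) relate injectivity of the attention NTK to linear independence of finitely many cumulant generating functions.

**Lower bounds for one attention layer.** Existing bounds typically restrict the total number of heads, together with the precision, the weights or the readout (Sanford et al., 2023; Yu et al., 2025; Hsu and Xu, 2026; Rajaraman et al., 2026). For counting, Yehudai et al. (2024) prove bounds in terms of dimension, precision and weight norms. These results allow more general token embeddings than ours, but they become vacuous once the restricted resources are large. Our keys and values are linear in the tokens, as in (1), and fan-in is the only restricted resource.

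**Mathematical tools.** The duality in our upper bound comes from the theory of ridge functions (Diaconis and Shahshahani, 1984; Lin and Pinkus, 1993). The Schubert problem in our lower bound is the one that Eisenbud and Harris (1983) use for linear series on cuspidal rational curves. In their setting our rank-one matrix is the Petri matrix, and $(r+1)^2$ is the genus at which the Brill–Noether number of a $g^r_{g-1}$ vanishes. Our proofs do not require this language. The amplification in Theorem 3 is the usual tensorization of the Hellinger affinity.

**Comparison to Arda et al. (2026).** Their theorem concerns optimization for targets in a kernel class $\mathcal F_{\bar\nu}$. For other targets, their Remark 9 adds the distance to this class. Our results with $r=1$ bound that distance from below when it is measured over all lengths, for every $\bar\nu$. Our results with $r\ge2$ say exactly how much mixing of heads removes the obstruction.

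**Notation.** We write $\mathbb B$ for the closed unit ball of $\mathbb R^d$ and $[n]=\{1,\dots,n\}$. Throughout, $r\ge1$ and $k=r+1$. The $n$th difference is $\Delta_h^n\phi(x)=\sum_{j=0}^n(-1)^{n-j}\binom nj\phi(x+jh)$.

## 3 PROBLEM SETUP

### 3.1 Data

An input is a sequence $X=(X_1,\dots,X_T)$ of any length, with tokens in a vocabulary $\mathcal V\subseteq\mathbb B$. The default vocabulary is $\mathbb B$. The token distribution of $X$ is $\mu_X=\frac1T\sum_t\delta_{X_t}$. We consider two kinds of target.

- A **token average** is $F_\phi(\mu)=\int\phi\,d\mu$, for a bounded function $\phi$.
- For $d=1$, a **polynomial statistic** is a polynomial in finitely many moments of $\mu$.

### 3.2 Transformer Architecture

Fix a query $q\ne0$; Remark 2 below treats the last-token query. The vector $w=Wq$ ranges over $\mathbb R^d$, and the head in (1) equals $a(\mu_X;w)$, where

$$
a(\mu;w)=\nabla_w\log\int e^{w^\top x}\,d\mu(x). \tag{2}
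$$

A Transformer of fan-in $r$ is a function

$$
f(X)=\frac1{\sqrt m}\sum_{i=1}^m c_i\,\sigma\Big(b_i+\sum_{l=1}^rU_{il}^\top a(\mu_X;w_{il})\Big). \tag{3}
$$

Neurons may share heads. We work with the larger class $\mathcal M_r$ of all finite sums

$$
f(\mu)=\sum_i g_i\big(a(\mu;w_{i1}),\dots,a(\mu;w_{ir})\big),\qquad g_i\text{ continuous}. \tag{4}
$$

In particular, each group of $r$ heads may feed a deep network. The length-uniform approximation error is

$$
\mathcal E_r(F;\mathcal V)=\inf_{f\in\mathcal M_r}\ \sup_{T\ge1}\ \sup_{X\in\mathcal V^T}|f(\mu_X)-F(\mu_X)|,\qquad \mathcal E_r(F)=\mathcal E_r(F;\mathbb B).
$$

On a fixed finite support, our models and targets are continuous in the weights of $\mu$. The double supremum therefore equals the supremum over all finitely supported probability measures on $\mathcal V$. Closures refer to this uniform norm.

Let $h$ denote one neuron of (1), where $\sigma,\sigma',\sigma''$ are bounded. The class $\mathcal F_{\bar\nu}$ of Arda et al. consists of the functions

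$$
\mathbb E\big[v_ch+\langle v_u,\nabla_Uh\rangle+\langle v_w,\nabla_Wh\rangle\big].
$$

The expectation is over the initialization, in which $(U,W)$ is standard Gaussian. The coefficients $v_c,v_u,v_w$ are functions of the initialization bounded by $\bar\nu$.

**Lemma 1 (Model classes).** *(a) If $\sigma$ is continuous and not a polynomial, the models (3) are dense in $\mathcal M_r$. (b) Every $\mathcal F_{\bar\nu}$ lies in $\overline{\mathcal M_1}$. For $\sigma=\cos+\sin$, their union is dense in $\overline{\mathcal M_1}$.*

## 4 OVERVIEW OF MAIN RESULTS

The formal statements appear in Section 5.4.

**(Informal) Theorem.** *The least fan-in that gives arbitrarily small error, simultaneously at all lengths, is as follows.*

| Target | Least fan-in |
|---|---|
| Average of a polynomial of degree $N\ge1$, in any dimension | $\lfloor\sqrt N\rfloor$ |
| Average of a continuous function that is not a polynomial | no finite value |
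| Frequency of any one of $N\ge2$ equally spaced collinear tokens | $\lceil\sqrt N\rceil-1$ |
| $p$th power of the $N$th cumulant | $\min\{N,p\}$ |

- **Width does not replace mixing.** Fan-in one averages cubics, fan-in two reaches degree 8, and fan-in three reaches degree 15. No number of additional heads raises these degrees.
- **Large attention weights do not help.** The lower bounds allow arbitrary attention weights, while the upper bounds use arbitrarily small ones.
- **Long inputs exhibit the obstruction.** On the counting tasks of Theorem 3, beating the error floor by a fixed margin at length $T$ requires a readout of total Lipschitz constant $\Omega(T)$.

## 5 FAN-IN ANALYSIS

### 5.1 Heads and Cumulants

Let $d=1$. By (2), a head is a generating function for the cumulants $\kappa_j$ of $\mu$:

$$
a(\mu;w)=\sum_{j\ge0}y_j(\mu)\,w^j,\qquad y_j=\kappa_{j+1}/j!,
$$

for $w$ near zero. Every polynomial statistic is a unique polynomial in $y_0,y_1,\dots$ (Fact 1). We give $y_j$ the *weight* $j+1$. The $N$th moment is then homogeneous of weight $N$.

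An *index set* is a tuple $J=(j_1<\dots<j_k)$ of nonnegative integers. Put $|J|=\sum_\alpha j_\alpha$ and define

$$
H_J(\eta)=\det\big(\eta_{j_\alpha+\beta-1}\big)_{\alpha,\beta\in[k]},\qquad n(J)=|J|+\tfrac{k(k+1)}2 .
$$

Substituting $\partial/\partial y_j$ for $\eta_j$ gives an operator $H_J(\partial)$, which lowers weight by $n(J)$. The smallest value of $n(J)$ is $k^2$, attained at $J_0=(0,\dots,k-1)$.

**Lemma 2 (Sufficient condition).** *If a polynomial statistic $F$ satisfies $H_J(\partial)F=0$ for every $J$, then $\mathcal E_r(F)=0$. In particular, this holds for every moment of order less than $k^2$.*

**Remark 1.** The proof uses finitely many divided differences at zero parameters. For a smooth non-polynomial $\sigma$, it yields models (3) whose width is independent of both the accuracy and the length.

### 5.2 An Operator That Annihilates $r$ Heads

A statistic that fails the condition of Lemma 2 could still be a uniform limit of models with growing weights. To exclude this, we construct a finite signed measure on contexts that annihilates all of $\mathcal M_r$.

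Fix $J$ and let $n=n(J)$. For $\theta\in(0,1)^n$, let $\mu_\theta$ be the law on $\{0,\dots,n\}$ of a sum of independent Bernoulli variables with means $\theta_i$. We will rescale it into $\mathbb B$ later. With $s=e^w-1$,

$$
Z_\theta(w):=\int e^{wx}d\mu_\theta(x)=\prod_{i=1}^n(1+\theta_is),\qquad
\psi_i(w):=\partial_{\theta_i}a(\mu_\theta;w)=\frac{e^w}{(1+\theta_is)^2}.
$$

Write $\psi=(\psi_1,\dots,\psi_n)$. We consider polynomials of the form

$$
P(z)=\sum_{S\subseteq[n],\ |S|=k}p_S\prod_{i\in S}z_i . \tag{5}
$$

Let $\widetilde P$ be the symmetric $k$-linear form with $\widetilde P(z,\dots,z)=P(z)$. Finally, set

$$
V_J(w_1,\dots,w_k)=\det\big(w_l^{j_\alpha}\big)_{\alpha,l\in[k]},\qquad \gamma_J=\frac1{k!}\int_{[0,1]^k}V_JV_{J_0}.
$$

Fact 2 shows that $\gamma_J>0$.

**Lemma 3 (Annihilating operator).** *For every $\theta\in(0,1)^n$ with distinct entries, there is a real polynomial (5) with the following properties.*

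1. *$P\big(\sum_{l=1}^r\xi_l\psi(w_l)\big)=0$ for all $\xi,w\in\mathbb R^r$.*
2. *The Taylor series of $k!\,\widetilde P(\psi(w_1),\dots,\psi(w_k))$ at zero is $V_JV_{J_0}$ plus terms of degree greater than $n-k$.*
3. *At the point $\theta$, we have $P(\partial_\theta)Z_\theta(w)=\gamma_J(e^w-1)^n$ for all $w$.*

### 5.3 Twin Contexts

Integration by parts converts this operator into a density.

**Lemma 4 (Signed density).** *There is a smooth, compactly supported function $\omega_J$ on $(0,1)^n$ with the following properties.*

*(a) For all continuous $g$ and all $w_1,\dots,w_r\in\mathbb R$,*

$$
\int\omega_J(\theta)\,g\big(a(\mu_\theta;w_1),\dots,a(\mu_\theta;w_r)\big)\,d\theta=0 .
$$

*(b) For every function $\phi$ on $\{0,\dots,n\}$, we have $\int\omega_J(\theta)F_\phi(\mu_\theta)\,d\theta=\gamma_J\Delta_1^n\phi(0)$.*

*(c) For every polynomial $F$ and every point $y$, as $h\to0$,*

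$$
\int\omega_J(\theta)\,F\big((y_j+h^{j+1}y_j(\mu_\theta))_j\big)\,d\theta=h^n\,H_J(\partial)F(y)+O(h^{n+1}).
$$

Taking $g=1$ shows that the positive and negative parts of $\omega_{J_0}$ have equal mass, and (b) shows that this mass is nonzero. Normalize the two parts to probability laws $\pi^+$ and $\pi^-$. Any $r$ heads have the same joint law under $\theta\sim\pi^+$ as under $\theta\sim\pi^-$, although the expected token frequencies differ. We call these random contexts *twins*.

### 5.4 Main Results

Let $E_D(\phi;\mathcal V)$ be the uniform distance on $\mathcal V$ from $\phi$ to the polynomials of degree at most $D$.

**Theorem 1 (Token averages).** *Let $n=(r+1)^2$. There is a constant $c_r>0$, depending only on $r$, such that for every $\mathcal V\subseteq\mathbb B$ and every bounded $\phi$,*

$$
c_r\sup_{x,\,x+h,\,\dots,\,x+nh\in\mathcal V}|\Delta_h^n\phi(x)|\ \le\ \mathcal E_r(F_\phi;\mathcal V)\ \le\ E_{r(r+2)}(\phi;\mathcal V).
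$$

*Consequently, there is $c_{r,d}>0$ such that every continuous $\phi$ on $\mathbb B$ satisfies*

$$
c_{r,d}\,E_{r(r+2)}(\phi;\mathbb B)\ \le\ \mathcal E_r(F_\phi)\ \le\ E_{r(r+2)}(\phi;\mathbb B).
$$

**Theorem 2 (Polynomial statistics).** *Let $d=1$. A polynomial statistic $F$ has $\mathcal E_r(F)=0$ if and only if $H_J(\partial)F=0$ for every index set $J$.*

This is a finite test, since only the sets with $n(J)$ at most the weight of $F$ matter.

**Corollary 1.** *The table in Section 4 is correct. Moreover, fan-in $\lceil\sqrt N\rceil-1$ suffices for all token frequencies on every vocabulary of $N\ge2$ tokens.*

The constant $c_r$ is not explicit. The next theorem amplifies the gap to nearly its largest possible value, and also treats average error at finite length. For a representation (4), let $\mathrm{Lip}(f)$ be the sum of the Lipschitz constants of the $g_i$ on $\mathbb B^r$, in the norm $\max_l\|a_l\|_2$. It does not involve the attention weights.

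**Theorem 3 (Strong separations).** *For each $r$ there are constants $\rho_r<1$ and $C_r$ with the following properties.*

*(a) Let $L\ge1$, and let $\mathcal V$ consist of $((r+1)^2+1)^L$ equally spaced collinear tokens. There are a set $A\subset\mathcal V$ and distributions $\mathcal D_T$ on $\mathcal V^T$ such that every $f\in\mathcal M_r$ satisfies*

$$
\mathbb E_{\mathcal D_T}\big|f-F_{\mathbf 1_A}\big|\ \ge\ \frac{1-\rho_r^L}{2}-\varepsilon_T(f).
$$

*Here $\varepsilon_T(f)\to0$ as $T\to\infty$, and $\varepsilon_T(f)\le C_{r,L}(1+\mathrm{Lip}(f))/T$.*

*(b) Let $\phi(x)=\sum_{\ell=1}^dx_\ell^{(r+1)^2}$. Then $\mathcal E_{r+1}(F_\phi)=0$. However, there are distributions $\mathcal D_T$ on $\mathbb B^T$ such that every $f\in\mathcal M_r$ satisfies*

$$
\liminf_{T\to\infty}\frac{\mathbb E_{\mathcal D_T}(f-F_\phi)^2}{\mathrm{Var}_{\mathcal D_T}(F_\phi)}\ \ge\ 1-\frac{C_r}d .
$$

For comparison, the constant $1/2$ has error at most $1/2$ in (a), and the best constant has ratio one in (b).

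**Remark 2 (Positions and queries).** The lower bound of Theorem 1 persists if prescribed bounded positional encodings are added to the tokens, and if the query is the last token. Pass to a sequence of lengths along which the last encoding converges and the empirical law of the encodings converges to some $\nu$. Fix the last token and draw the others independently from $\mu$. Each head then converges in probability to $a(\mu;w)+a(\nu;w)$, for a vector $w$ that does not depend on $\mu$. The limiting model belongs to $\mathcal M_r$, so the same bound applies.

## 6 A WORKED EXAMPLE

For $r=1$, a second construction in the spirit of Ásgeirsson's mean value theorem gives explicit twins. Index five equally spaced tokens by $j=-2,\dots,2$. Let $\xi$ be uniform on the unit sphere of $\mathbb R^3$, and let $M=(1,2,\sqrt{12},2,1)$. Define unnormalized token weights

$$
M^+=M+(\xi_1,-2\xi_2,\sqrt{12}\,\xi_3,2\xi_2,\xi_1),\qquad M^-=M+(-\xi_1,2\xi_2,0,2\xi_2,\xi_1).
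$$

For $z\in\mathbb R^5$, the variables $z^\top(M^\pm-M)$ are linear forms in $\xi$. Their squared norms differ by $4z_{-2}z_2-16z_{-1}z_1+12z_0^2$, which vanishes whenever $z_j=(\alpha+\beta j)e^{wj}$. By rotation invariance and the Cramér–Wold theorem, the numerator and denominator of any head have the same joint law under $M^+$ and $M^-$.

The total weight has the law of $C+4\zeta$, where $C=6+\sqrt{12}$ and $\zeta$ is uniform on $[-1,1]$. Conditioning on it shows that the expected frequencies of the middle token differ by

$$
3\,\Big|\mathbb E\frac{\zeta}{C+4\zeta}\Big|=\frac34\Big(\frac C8\log\frac{C+4}{C-4}-1\Big)>0.05 .
$$

Hence no model (1) estimates this frequency to within $1/40$ at all lengths. By Corollary 1, fan-in two estimates it to any accuracy.

## 7 CONCLUSION

The number of heads read by a neuron is a resource that width and large weights cannot replace. Fan-in $r$ averages exactly the polynomials of degree less than $(r+1)^2$.

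Our lower bounds concern one attention layer with linear keys and values. A nonlinear tokenwise map placed before attention could supply $\phi(X_t)$ directly. We have not determined the exact counting threshold for generic vocabularies, the analogue of Theorem 2 for $d>1$, or which averages are approximable at a single fixed length with unbounded weights.

## References

- Arda, E., Cayci, S., and Eryilmaz, A. (2026). Finite-time analysis of gradient descent for shallow Transformers. *AISTATS*; arXiv:2601.16514.
- Barboni, R., de Hoop, M. V., Furuya, T., and Peyré, G. (2026). Training infinitely deep and wide Transformers. arXiv:2605.17660.
- Dekel, S. and Leviatan, D. (2004). Whitney estimates for convex domains with applications to multivariate piecewise polynomial approximation. *Found. Comput. Math.* 4.
- Diaconis, P. and Shahshahani, M. (1984). On nonlinear functions of linear combinations. *SIAM J. Sci. Stat. Comput.* 5.
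- Eisenbud, D. (1988). Linear sections of determinantal varieties. *Amer. J. Math.* 110.
- Eisenbud, D. and Harris, J. (1983). Divisors on general curves and cuspidal rational curves. *Invent. Math.* 74.
- Fulton, W. (1997). *Young Tableaux*. Cambridge University Press.
- Furuya, T., de Hoop, M. V., and Peyré, G. (2025). Transformers are universal in-context learners. *ICLR*.
- Furuya, T., de Hoop, M. V., and Peyré, G. (2026). Universality and generalization of causal Transformers across context lengths. arXiv:2609.35055.
- Hsu, D. and Xu, M. (2026). Attention-based representations for multi-task computation. arXiv:2608.04243.
- Iarrobino, A. and Kanev, V. (1999). *Power Sums, Gorenstein Algebras, and Determinantal Loci*. Springer.
- Leshno, M., Lin, V. Ya., Pinkus, A., and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6.
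- Lin, V. Ya. and Pinkus, A. (1993). Fundamentality of ridge functions. *J. Approx. Theory* 75.
- Rajaraman, R., Sundaram, R., and Tesfaye, A. (2026). The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.
- Sanford, C., Hsu, D., and Telgarsky, M. (2023). Representational strengths and limitations of Transformers. arXiv:2306.02896.
- Yehudai, G., et al. (2024). When can Transformers count to n? arXiv:2407.15160.
- Yu, P., Jiang, H., Bao, Z., Yu, R., and Li, Q. (2025). The effect of attention head count on Transformer approximation. arXiv:2510.06662.

# Supplementary Material

## A PROOFS

### A.1 Useful facts

**Fact 1 (Cumulants).** As $\nu$ ranges over the finitely supported probability measures on $(-1,1)$, the vector $(y_0(\nu),\dots,y_M(\nu))$ fills a set with nonempty interior.

*Proof.* Vary the weights on $M+2$ fixed points. By the Vandermonde determinant, the first $M+1$ moments fill an open set. Moments and cumulants are related by mutually inverse polynomial maps. ∎

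**Fact 2 (Positivity).** For any index sets $J',J''$, we have $\int_{[0,1]^k}V_{J'}V_{J''}>0$.

*Proof.* Each $V_J$ is $V_{J_0}$ times a Schur polynomial, which is nonzero and has nonnegative coefficients. ∎

We also use three published results.

**Fact 3 (Hankel minors;** due to Gruson and Peskine, see Eisenbud, 1988, §4, and Iarrobino and Kanev, 1999, Theorem 1.45**).** Suppose that a polynomial $Q(\eta_0,\eta_1,\dots)$ vanishes identically under the substitution $\eta_j=\sum_{l=1}^r\xi_lw_l^j$. Then $Q$ lies in the ideal generated by the minors $H_J$.

**Fact 4 (Schubert calculus;** Fulton, 1997, §9.4 and Appendix B**).** Let $\lambda$ be a partition inside the $k\times(n-k)$ rectangle, and let $E_1\subset\dots\subset E_n=\mathbb C^n$ be a complete flag. The Schubert variety of type $\lambda$ consists of the $k$-dimensional subspaces $A$ with

$$
\dim(A\cap E_{n-k+\alpha-\lambda_\alpha})\ge\alpha\qquad(\alpha\in[k]).
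$$

Its cohomology class $[\lambda]$ does not depend on the flag, and these classes form a basis. If a product of such classes is nonzero, the corresponding varieties have a common point for every choice of flags. Pieri's rule states that $[\lambda]\cdot[1^p]$ is the sum of $[\lambda']$ over the partitions $\lambda'$ in the rectangle obtained by adding $p$ boxes to $\lambda$ in distinct rows.

**Fact 5 (Whitney's inequality;** see Dekel and Leviatan, 2004**).** Every continuous $\phi$ on $\mathbb B$ satisfies

$$
E_{n-1}(\phi;\mathbb B)\le C_{n,d}\sup_{x,\,x+nh\in\mathbb B}|\Delta_h^n\phi(x)|.
$$

### A.2 Proof of Lemma 1

For (a), heads take values in $\mathbb B$. By Leshno et al. (1993), one-hidden-layer networks with biases and activation $\sigma$ approximate each $g_i$ uniformly on $\mathbb B^r$.

For (b), the proof of Lemma 2 in Arda et al. (2026) bounds the parameter gradient of $h$ by $O(1+\|U\|)$ and its Hessian by $O(1+\|U\|^2)$, uniformly over all sequences. Hence $(U,W)\mapsto h$ is a $C^1$ map into the Banach space $\overline{\mathcal M_1}$. The expectation defining an element of $\mathcal F_{\bar\nu}$ is therefore a Bochner integral in that space.

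Conversely, take $v_u=v_w=0$, and let $v_c$ be the normalized indicator of a shrinking ball of parameters. This approximates any single neuron. For $\sigma=\cos+\sin$, the neurons with parameters $\pm U$ span $\cos(U^\top a)$ and $\sin(U^\top a)$, and these functions have dense span in $C(\mathbb B)$. Since $\bigcup_{\bar\nu}\mathcal F_{\bar\nu}$ is a linear space, it is dense. ∎

### A.3 Proof of Lemma 2

For $\xi,w\in\mathbb R^r$, the function

$$
G(\xi,w;\mu)=\exp\Big(\sum_{l=1}^r\xi_l\,a(\mu;w_l)\Big)
$$

belongs to $\mathcal M_r$. Every derivative of $a(\mu;w)$ in $w$ is a cumulant of a probability measure on $[-1,1]$. Thus each derivative of $G$ in $(\xi,w)$ is bounded near zero, uniformly in $\mu$. Divided differences therefore converge uniformly, and every Taylor coefficient of $G$ at zero lies in $\overline{\mathcal M_r}$.

As a power series, $G=\exp(\sum_j\eta_jy_j)$, where $\eta_j=\sum_l\xi_lw_l^j$ has degree $j+1$. In multi-index notation, the part of degree $N$ in $(\xi,w)$ is

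$$
G_N=\sum_{e:\ \sum_j(j+1)e_j=N}\frac{\eta^ey^e}{e!}.
$$

Its coefficients span a subspace $\mathcal T_N$ of the finite-dimensional space of homogeneous polynomials of weight $N$.

Each $H_J$ is weighted homogeneous, so we may assume that $F$ is homogeneous of weight $N$. Every linear functional on such polynomials has the form $Q(\partial)$, with $Q$ homogeneous of weight $N$. If it vanishes on $\mathcal T_N$, then

$$
0=Q(\partial)G_N=Q(\eta(\xi,w)).
$$

By Fact 3, $Q$ lies in the ideal of the $H_J$, and so $Q(\partial)F=0$. It follows that $F\in\mathcal T_N\subset\overline{\mathcal M_r}$. The claim about moments holds because $n(J)\ge k^2$.

For Remark 1, replace $\exp(\cdot)$ by $\sigma(b+\cdot)$. This multiplies each Taylor coefficient of order $p$ in $\xi$ by $\sigma^{(p)}(b)$, which is nonzero for a suitable $b$. ∎

### A.4 Proof of Lemma 3

For $x\in\mathbb C^n$, put

$$
R_x(s)=\sum_{i=1}^n\frac{x_i}{1+\theta_is}.
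$$

Let $K$ be the antisymmetric matrix with $K_{ij}=1/(\theta_i-\theta_j)$ for $i\ne j$. For such $i,j$,

$$
\frac1{(1+\theta_is)(1+\theta_js)}=\frac{K_{ij}\theta_i}{1+\theta_is}+\frac{K_{ji}\theta_j}{1+\theta_js}.
$$

Consequently,

$$
R_xR_{x'}=\sum_i\frac{x_ix_i'}{(1+\theta_is)^2}+\sum_i\frac{\theta_i\big[x_i(Kx')_i+x_i'(Kx)_i\big]}{1+\theta_is}. \tag{6}
$$

We will find two $k$-dimensional spaces $A$ and $A'$ such that the second sum vanishes for all $x\in A$ and $x'\in A'$.

**Step 1: the first subspace.** The Taylor coefficients of $R_x$ are $(-1)^j\sum_ix_i\theta_i^j$. Since the $\theta_i$ are distinct, the spaces

$$
E_p=\{x:\ R_x\text{ vanishes to order at least }n-p\text{ at }s=0\}
$$

form a complete flag. Define a partition by $\lambda_\alpha=j_{k+1-\alpha}-(k-\alpha)$. Its size is $|\lambda|=n-k^2$.

For each $i\in[n]$, the space $N_i=\{x:\ x_i=(Kx)_i=0\}$ has codimension two. Extend it to a complete flag. Every member $A$ of the Schubert variety of type $1^{k-1}$ for this flag satisfies $\dim(A\cap N_i)\ge k-1$.

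We claim that

$$
[\lambda]\cdot[1^{k-1}]^n\ne0. \tag{7}
$$

By Pieri's rule, it suffices to reach the $k\times(n-k)$ rectangle from $\lambda$ in $n$ moves through partitions, where a move adds one box to every row except one. Such a move adds a full column and deletes one box.

In the first $|\lambda|$ moves, delete the boxes of $\lambda$ one corner at a time. This produces the rectangle of width $|\lambda|$. Starting from a rectangle, the $k$ moves that omit rows $k,k-1,\dots,1$ in turn produce a rectangle that is wider by $k-1$. Repeat this block of moves $k$ times. We have then made $|\lambda|+k^2=n$ moves and reached width $|\lambda|+k(k-1)=n-k$. This proves (7).

By Fact 4, there is a $k$-dimensional space $A\subset\mathbb C^n$ with two properties.

- It has a basis $x^1,\dots,x^k$ with $R_{x^\alpha}=s^{j'_\alpha}+O(s^{j'_\alpha+1})$, for an index set $J'$ satisfying $j'_\alpha\ge j_\alpha$.
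- For each $i$, there is a pair $(u_i,v_i)\ne(0,0)$ such that $u_ix_i+v_i(Kx)_i=0$ on $A$.

**Step 2: the second subspace.** Let $D_u$ and $D_v$ be the diagonal matrices with entries $u_i$ and $v_i$. The kernel of $D_u+D_vK$ contains $A$. Its transpose $D_u-KD_v$ therefore has a kernel of dimension at least $k$.

For $z$ in the latter kernel, set $x'=D_vz$, so that $Kx'=D_uz$. The map $z\mapsto x'$ is injective, because $x'=0$ forces $D_vz=D_uz=0$. For every $x\in A$,

$$
x_i(Kx')_i+x_i'(Kx)_i=z_i\big(u_ix_i+v_i(Kx)_i\big)=0 .
$$

Let $A'$ be a $k$-dimensional space of such vectors $x'$. By Gaussian elimination, it has a basis with $R_{x'^\beta}=s^{j''_\beta}+O(s^{j''_\beta+1})$ for some index set $J''$. Equation (6) now gives

$$
\sum_ix_i^\alpha x_i'^\beta\,\psi_i(w)=e^wR_{x^\alpha}(s)\,R_{x'^\beta}(s). \tag{8}
$$

As a matrix indexed by $(\alpha,\beta)$, the right side has rank at most one.

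**Step 3: the polynomial.** Define

$$
P(z)=\det\Big(\sum_ix_i^\alpha x_i'^\beta z_i\Big)_{\alpha,\beta\in[k]}.
$$

By the Cauchy–Binet formula, $P$ has the form (5), with complex coefficients. At $z=\sum_{l\le r}\xi_l\psi(w_l)$, the matrix has rank at most $r<k$ by (8). This proves property 1.

Now use $k$ points $w_1,\dots,w_k$, and write $s_l=e^{w_l}-1$. By (8), the matrix factors as $(R_{x^\alpha}(s_l))\,\mathrm{diag}(\xi_le^{w_l})\,(R_{x'^\beta}(s_l))^\top$. Extracting the coefficient of $\xi_1\cdots\xi_k$ from its determinant gives

$$
\begin{aligned}
k!\,\widetilde P(\psi(w_1),\dots,\psi(w_k))&=e^{\sum_lw_l}\det\big(R_{x^\alpha}(s_l)\big)\det\big(R_{x'^\beta}(s_l)\big)\\
&=V_{J'}V_{J''}+\text{terms of higher degree}.
\end{aligned}\tag{9}
$$

**Step 4: the order of vanishing.** We have $\partial_{\theta_i}\log Z_\theta(w)=\int_0^w\psi_i$. Since $Z_\theta$ is a product over $i$ and the monomials of $P$ are squarefree,

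$$
P(\partial_\theta)Z_\theta(w)=Z_\theta(w)\,P\Big(\int_0^w\psi\Big)=Z_\theta(w)\int_0^w\!\!\cdots\!\int_0^w\widetilde P(\psi(t_1),\dots,\psi(t_k))\,dt .
$$

By (9) and Fact 2, this equals $\gamma'w^{n'}+O(w^{n'+1})$, where

$$
n'=k+|J'|+|J''|,\qquad \gamma'=\frac1{k!}\int_{[0,1]^k}V_{J'}V_{J''}>0 .
$$

We have $n'\ge k+|J|+|J_0|=n$, with equality only if $J'=J$ and $J''=J_0$.

On the other hand, $P(\partial_\theta)Z_\theta$ is a polynomial in $s$ of degree at most $n$, and it is nonzero because $\gamma'>0$. Its order of vanishing is therefore at most $n$. Hence $n'=n$, $J'=J$ and $J''=J_0$, and the polynomial equals $\gamma_Js^n$. This proves properties 2 and 3.

All three properties are linear equations in $(p_S)$ with real coefficients and real right sides. Replacing each $p_S$ by its real part completes the proof. ∎

### A.5 Proof of Lemma 4

**Smooth selection.** The properties in Lemma 3 form a system of linear equations in the finitely many unknowns $p_S$. Its coefficients depend smoothly on $\theta$, and it is consistent whenever the entries of $\theta$ are distinct.

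Among these $\theta$, choose one at which the coefficient matrix has maximal rank, and choose a nonzero minor of that size. The minor stays nonzero on a neighborhood $O$. On $O$, set the unknowns outside the minor to zero and solve the equations of the minor by Cramer's rule. Maximality of the rank and consistency imply the remaining equations. We obtain a solution $P_\theta$ whose coefficients $p_S(\theta)$ are smooth on $O$.

Choose $\chi\in C_c^\infty(O)$ with $\int\chi=1$. With $\partial_S=\prod_{i\in S}\partial_{\theta_i}$, define

$$
\omega_J=(-1)^k\sum_S\partial_S(\chi\,p_S).
$$

For every smooth $G$, integration by parts gives

$$
\int\omega_J\,G\,d\theta=\int\chi\sum_Sp_S\,\partial_SG\,d\theta. \tag{10}
$$

**Part (a).** Let $G=\exp(\sum_{l\le r}\xi_la(\mu_\theta;w_l))$. The exponent is a sum of functions of one $\theta_i$ each. By property 1,

$$
\sum_Sp_S\,\partial_SG=G\cdot P_\theta\Big(\sum_{l\le r}\xi_l\psi(w_l)\Big)=0 .
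$$

By the Stone–Weierstrass theorem, exponentials have dense span in $C([0,n]^r)$. This proves (a).

**Part (b).** By (10) and property 3, $\int\omega_JZ_\theta(w)\,d\theta=\gamma_J(e^w-1)^n$. Compare the coefficients of $e^{jw}$.

**Part (c).** Write $\psi(w)=\sum_j\psi^{(j)}w^j$. Then $\partial_{\theta_i}y_j(\mu_\theta)=\psi_i^{(j)}$, which depends only on $\theta_i$. Let $G(\theta)$ be the value of $F$ at the shifted point in (c). The chain rule and the symmetry of mixed partial derivatives give

$$
\sum_Sp_S\,\partial_SG=\sum_{i_1,\dots,i_k\ge0}h^{k+i_1+\dots+i_k}\,\widetilde P_\theta\big(\psi^{(i_1)},\dots,\psi^{(i_k)}\big)\,\partial_{y_{i_1}}\!\cdots\partial_{y_{i_k}}F .
$$

The sum is finite. The derivatives of $F$ are evaluated at $y+O(h)$, uniformly on the support of $\chi$.

By property 2, the terms with a power of $h$ below $n$ vanish. The terms with $h^n$ are obtained from $V_JV_{J_0}/k!$ by replacing each monomial $w_1^{i_1}\cdots w_k^{i_k}$ with $\partial_{y_{i_1}}\cdots\partial_{y_{i_k}}F$. Expanding the determinants,

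$$
V_JV_{J_0}=\sum_{\tau,\tau'\in S_k}\mathrm{sgn}(\tau\tau')\prod_lw_l^{\,j_{\tau(l)}+\tau'(l)-1}.
$$

The replacement turns this sum into $k!\,H_J(\partial)F$. Now apply (10). ∎

### A.6 Proof of Theorem 1

**Lower bound.** Take $J=J_0$ and a progression $x,x+h,\dots,x+nh$ in $\mathcal V$. Let $\mu'_\theta$ be the image of $\mu_\theta$ under $j\mapsto x+jh$. Then

$$
a(\mu_\theta';w)=x+h\,a(\mu_\theta;h^\top w).
$$

For every $f\in\mathcal M_r$, parts (a) and (b) of Lemma 4 give

$$
\int\omega_{J_0}(\theta)\,(F_\phi-f)(\mu'_\theta)\,d\theta=\gamma_{J_0}\Delta_h^n\phi(x).
$$

The bound follows with $c_r=\gamma_{J_0}/\|\omega_{J_0}\|_1$.

**Upper bound.** A polynomial $p$ of degree at most $r(r+2)=k^2-1$ is a linear combination of powers $(u^\top x)^N$, with $\|u\|_2=1$ and $N<k^2$. The head of the scalar tokens $u^\top X_t$ with parameter $w\in\mathbb R$ equals $u^\top a(\mu_X;wu)$. Lemma 2 therefore gives $\mathcal E_r(F_p)=0$. Moreover, $|F_\phi-F_p|\le\sup_{\mathcal V}|\phi-p|$, and we minimize over $p$.

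The last assertion of the theorem follows from Fact 5. ∎

### A.7 Proof of Theorem 2

Sufficiency is Lemma 2. For necessity, suppose that $\mathcal E_r(F)=0$. Fix $J$ and a finitely supported probability measure $\nu$ on $(-1,1)$. Let $\nu_{\theta,h}$ be the law of $Y+hB$, where $Y\sim\nu$ and $B\sim\mu_\theta$ are independent. For small $h>0$, it is supported in $[-1,1]$, and

$$
a(\nu_{\theta,h};w)=a(\nu;w)+h\,a(\mu_\theta;hw),\qquad y_j(\nu_{\theta,h})=y_j(\nu)+h^{j+1}y_j(\mu_\theta).
$$

By Lemma 4(a), $\int\omega_J(\theta)f(\nu_{\theta,h})\,d\theta=0$ for every $f\in\mathcal M_r$. The same identity holds for the uniform limit $F$.

Divide by $h^{n(J)}$ and let $h\to0$. Lemma 4(c) shows that $H_J(\partial)F$ vanishes at $y(\nu)$. Since $\nu$ was arbitrary, Fact 1 gives $H_J(\partial)F=0$. ∎

### A.8 Proof of Corollary 1

The first two rows follow from Theorem 1, because $N\le r(r+2)$ is equivalent to $r\ge\lfloor\sqrt N\rfloor$.

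On any $N$ distinct tokens, Lagrange interpolation along a generic direction represents every $\phi$ by a polynomial of degree at most $N-1$. Hence $(r+1)^2\ge N$ suffices for counting. Suppose instead that $n=(r+1)^2<N$ and the tokens are equally spaced on a line. Every token lies among some $n+1$ consecutive tokens. The $n$th difference of its indicator along them has absolute value at least one, so the error is at least $c_r$.

Finally, let $F=y_{N-1}^p$. After setting all variables except $\eta_{N-1}$ to zero, $H_J$ vanishes unless $J=(N-k,\dots,N-1)$. This index set exists exactly when $k\le N$, and it gives $\pm\eta_{N-1}^k$. The criterion of Theorem 2 therefore fails exactly when $r+1\le\min\{N,p\}$. ∎

### A.9 Proof of Theorem 3

Let $n=k^2$, and let $\pi^\pm$ be the laws of Section 5.3. Put $\bar\mu^\pm=\mathbb E_{\pi^\pm}\mu_\theta$. By Lemma 4(b), the signed measure $\bar\mu^+-\bar\mu^-$ acts as a positive multiple of $\phi\mapsto\Delta_1^n\phi(0)$.

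**Combining twins.** Fix $x,h_1,\dots,h_L\in\mathbb R^d$ such that the points $x+\sum_\ell i_\ell h_\ell$, with $0\le i_\ell\le n$, are distinct and lie in $\mathbb B$. Draw a uniform sign $\epsilon$, and then draw $\theta^1,\dots,\theta^L$ independently from $\pi^\epsilon$. Let $\mu$ be the law of $x+\sum_\ell B_\ell h_\ell$, for independent $B_\ell\sim\mu_{\theta^\ell}$. Then

$$
a(\mu;w)=x+\sum_\ell h_\ell\,a(\mu_{\theta^\ell};h_\ell^\top w).
$$

Given $\epsilon$, the joint output of any $r$ heads is thus a sum of independent random vectors. By Lemma 4(a), the law of each summand does not depend on $\epsilon$. Hence $\mathbb E[\epsilon f(\mu)]=0$ for every $f\in\mathcal M_r$, and

$$
\mathbb E\,|f(\mu)-F_\phi(\mu)|\ \ge\ \big|\mathbb E[\epsilon F_\phi(\mu)]\big|=:\Gamma . \tag{11}
$$

**Passing to length $T$.** Round the cumulative weights of $\mu$ down to multiples of $1/T$. This gives the token distribution $\hat\mu$ of a sequence of length $T$, and it changes each weight by at most $1/T$. Let $\mathcal D_T$ be the law of that sequence.

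Since $\omega_{J_0}$ has compact support in $(0,1)^n$, all weights of $\mu$ are at least some $p_0=p_0(r,L)>0$. Thus $\hat\mu(v)=(1+e_v)\mu(v)$ for each token $v$, with $|e_v|\le\delta:=1/(Tp_0)$. If $\alpha_v$ are the attention probabilities of a head under $\mu$, then

$$
a(\hat\mu;w)-a(\mu;w)=\frac{\sum_v\alpha_ve_v\,\big(v-a(\mu;w)\big)}{1+\sum_v\alpha_ve_v}.
$$

For $\delta\le1/2$, the norm of this vector is at most $4\delta$. The same bound is trivial for $\delta>1/2$. It holds for every $w$.

By uniform continuity of the $g_i$ on $\mathbb B^r$, it follows that $f(\hat\mu)-f(\mu)\to0$ uniformly. We also obtain

$$
|f(\hat\mu)-f(\mu)|\le\frac{4\,\mathrm{Lip}(f)}{Tp_0},\qquad |F_\phi(\hat\mu)-F_\phi(\mu)|\le\frac{(n+1)^L\|\phi\|_\infty}T. \tag{12}
$$

**Part (a).** Write $\mathcal V=\{x+ih:\ 0\le i<(n+1)^L\}$, and take $h_\ell=(n+1)^{\ell-1}h$. Identify each token with its digits in base $n+1$. Then $\mathbb E[\mu\mid\epsilon]=(\bar\mu^\epsilon)^{\otimes L}$. Since $\bar\mu^+\ne\bar\mu^-$,

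$$
\rho_r:=\sum_{i=0}^n\sqrt{\bar\mu^+(i)\,\bar\mu^-(i)}<1 .
$$

Let $A$ be the set of tokens on which $(\bar\mu^+)^{\otimes L}$ exceeds $(\bar\mu^-)^{\otimes L}$. For $\phi=\mathbf 1_A$,

$$
2\Gamma=1-\sum_v\min\big\{(\bar\mu^+)^{\otimes L}(v),\,(\bar\mu^-)^{\otimes L}(v)\big\}\ \ge\ 1-\rho_r^L .
$$

Combining this with (11) and (12) proves (a).

**Part (b).** Since $n\le(r+1)(r+3)$, Theorem 1 gives $\mathcal E_{r+1}(F_\phi)=0$.

For the lower bound, take $L=d$ and $x=0$, and let $h_\ell$ be the $\ell$th coordinate vector divided by $n\sqrt d$. The claim is invariant under rescaling $\phi$, so we multiply $\phi$ by $d^{n/2-1}$. Then

$$
F_\phi(\mu)=\frac1d\sum_{\ell=1}^dY_\ell,\qquad Y_\ell=\sum_{i=0}^n(i/n)^n\mu_{\theta^\ell}(i)\in[0,1].
$$

Given $\epsilon$, the $Y_\ell$ are independent and identically distributed. Their two conditional means differ by $2\Gamma$. This number depends only on $r$, and it is positive because the $n$th difference of $i^n$ is $n!$.

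It follows that $\Gamma^2\le\mathrm{Var}\,F_\phi(\mu)\le\Gamma^2+1/(4d)$, while (11) gives $\mathbb E(f-F_\phi)^2\ge\Gamma^2$. The rounding errors tend to zero uniformly. The ratio in (b) therefore has lower limit at least

$$
\frac{\Gamma^2}{\Gamma^2+1/(4d)}\ \ge\ 1-\frac1{4\Gamma^2d},
$$

which proves (b) with $C_r=1/(4\Gamma^2)$. ∎
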